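# An Interquartile Barrier to Covariate Selection in Nonparametric Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when data can show that a covariate matters for a given conditional quantile, allowing irrelevant covariates to affect the rest of the conditional distribution. For a smooth model and a covariate independent of the others, the answer is decided by an explicit overlap coefficient. If it is below one, a polynomial-time rule with finite-sample error control selects the covariate with probability tending to one. Otherwise no valid test has asymptotic power above its level, once the data also contain one continuous noise covariate or slightly more than $2\log_2 n$ binary ones. For the median of a location model with symmetric unimodal errors, the critical effect is exactly the interquartile range of the error.

When the coefficient exceeds one and the binary covariates are numerous, the barrier survives sparsity: a procedure of any given polynomial complexity fails on models with a bounded number of relevant covariates. We prove this for general procedures under the sparse parity hypothesis. For statistical-query procedures we prove it unconditionally, even when the quantile function is monotone in the binary covariates. In the same two senses, we find the exact threshold for sure screening of a linear effect among independent fair binary covariates.

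*Keywords*: Computational lower bounds, Irrelevant covariates, Nonparametric quantile regression, Screening, Testability

*JEL Classification*: C12, C14, C55

## 1 Introduction

Nonparametric estimators lose accuracy quickly as covariates are added, so deciding which covariates to keep is a central part of nonparametric regression. For the conditional mean, Hall, Li and Racine (2007) show that cross-validation smooths out covariates that are independent of the response and of the relevant covariates. Chen, Li, Li and Li (2019) develop the corresponding theory for conditional quantiles with mixed discrete and continuous data. When covariates are numerous, they add a marginal screening step in the spirit of Fan and Lv (2008).

A main reason for studying quantiles, however, is that a covariate may matter for one part of a distribution and not for another. Wang, Wu and Li (2012) and He, Wang and Hong (2013) therefore call a covariate irrelevant at level $\tau$ if the conditional $\tau$-quantile does not depend on it. This notion underlies the level-specific index sets of Chen *et al* (2019) and their empirical question, whether dating experience matters for the median wage. Guarantees for feasible high-dimensional methods typically assume that the relevant covariates have marginal effects (He, Wang and Hong, 2013; Chen *et al*, 2019), or impose a linear or additive model (Ma, Li and Tsai, 2017; Li, Kong and Zerom, 2023). We ask what can be learned without either assumption.

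For the mean, independent covariates make the basic questions easy. If the mean does not depend on $Z$, this remains true after other covariates are averaged out. So a visible effect of $Z$ proves that $Z$ is relevant, and a linear effect is always visible. Quantiles do not average in this way.

We compute exactly how much is lost. The answer is an overlap coefficient $\Omega_\tau$. In a location model it compares the effect of $Z$ with a constant that depends only on $\tau$ and the error distribution. For the median and $N(0,\sigma^2)$ errors, the constant is $1.349\sigma$. Our main results, for smooth models and $Z$ independent of the other covariates, are as follows.

1. If $\Omega_\tau<1$, the relevance of $Z$ can be established in polynomial time. If $\Omega_\tau\ge1$ and noise covariates are present as described in the abstract, no valid test can establish it, even with a known covariate distribution (Theorems 3.2 and 3.3).
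2. If $\Omega_\tau>1$, then for every $k$ there is a model in which $Z$ is irrelevant and the quantile is monotone in finitely many additional binary covariates. It cannot be told from the original model using any $k$ of those covariates (Theorem 4.1).
3. The same barrier holds in sparse models for statistical-query procedures and, under the sparse parity hypothesis, for all polynomial-time procedures (Theorem 4.2). For these procedures and independent fair binary covariates, the same constant, computed from the distribution of $Y$, is the threshold for sure screening of a linear effect (Theorem 4.3).

For example, let $Y=Z+\varepsilon$, where $Z$ is a fair coin and $\varepsilon$ is standard normal. A $t$-test finds the effect with a few dozen observations. Yet no valid procedure of the above kinds has nontrivial power to show that $Z$ matters for the median given all the covariates. As a complement, Theorem 4.4 gives conditions under which a known bound on the order of interactions removes the barrier.

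The closest impossibility results concern other targets. Shah and Peters (2020) show that conditional independence cannot be tested without restrictions. That obstacle disappears when the covariate distribution is known (Candès *et al*, 2018), whereas ours does not. Medarametla and Candès (2021), following Barber (2020), show that distribution-free intervals for the value of a conditional median must behave like prediction intervals. The random labelling in Theorem 3.3(i) is a standard device from that literature. Quantile restrictions with an unobserved intercept give bounds in short panels (Rosen, 2012; Khan and Tamer, 2026). Our elementary inequality (2.2) is of this kind, and we do not claim it as new. Our contribution is its converse, within smooth, sparse and monotone models whose covariates are all observed. The monotone construction builds on the noise sensitivity of the tribes function (Benjamini, Kalai and Schramm, 1999) and on its use in learning lower bounds by Dachman-Soled *et al* (2015).

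Section 2 defines the overlap coefficient and a selection rule. Section 3 establishes the barrier, and Section 4 treats sparse high-dimensional models. Section 5 gives examples and Section 6 concludes. Appendix A proves the theorems from three lemmas, which are proved in Appendix B.

## 2 Quantile Irrelevance and the Overlap Coefficient

We observe $n$ independent copies of $(Y,\mathbf X)$. Each of the $p$ covariates takes values in $[0,1]$ or in a finite set with at most $c_0$ elements. Let $F(y|\mathbf x)$ be the conditional distribution function, and let $Q_u(\mathbf x)=\inf\{y:F(y|\mathbf x)\ge u\}$. Fix $\tau\in(0,1)$. A covariate is *$\tau$-irrelevant* if $Q_\tau$ does not depend on it.

Chen *et al* (2019) split $\mathbf X$ into $(\bar{\mathbf X},\tilde{\mathbf X})$ and assume $(Y,\bar{\mathbf X})\perp\tilde{\mathbf X}$. The quantile-specific version of their condition is

$$Q_\tau(\mathbf X)=q(\bar{\mathbf X})\quad\text{and}\quad \bar{\mathbf X}\perp\tilde{\mathbf X}. \tag{2.1}$$

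This condition has a testable implication. For every $t$,

$$F(t|\mathbf X)\ge\tau I(Q_\tau(\mathbf X)\le t),\qquad 1-F(t|\mathbf X)\ge(1-\tau)I(Q_\tau(\mathbf X)>t).$$

Let $E$ and $E'$ be events determined by $\mathbf X$. If $Q_\tau(\mathbf X)$ has the same distribution given $E$ as given $E'$, taking conditional expectations yields

$$\frac{\mathsf P(Y\le t\,|\,E)}{\tau}+\frac{\mathsf P(Y>t\,|\,E')}{1-\tau}\ge1. \tag{2.2}$$

Now let $Z$ be the covariate under examination. Suppose that the conditional distribution of $Y$ depends on $\mathbf X$ only through $(V,Z)$, where the vector $V$ may be empty. Define the *overlap coefficient*

$$\Omega_\tau=\inf_{t,v,z,z'}\left[\frac{F(t|v,z)}{\tau}+\frac{1-F(t|v,z')}{1-\tau}\right]. \tag{2.3}$$

At the median, $\Omega_{1/2}<1$ means that $Z$ can change the conditional distribution function by more than $1/2$.

Call a model *regular* if it meets two conditions. The covariates have a continuous positive density on the product of their ranges. The function $F(y|\mathbf x)$ is smooth (infinitely differentiable) in $y$ and the continuous covariates, with density $f=\partial F/\partial y>0$.

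In a regular model, the bracket in (2.3) tends uniformly to $1/\tau$ as $t\to\infty$ and to $1/(1-\tau)$ as $t\to-\infty$. The infimum is therefore attained whenever it is at most one. The bracket can be at most one only if $F(t|v,z)=\tau s$ for some $s\in(0,1)$. Substituting this value gives

$$\Omega_\tau>1\iff Q_{\tau s}(v,z)<Q_{\tau+(1-\tau)s}(v,z')\ \text{ for all } v,z,z' \text{ and } s\in(0,1). \tag{2.4}$$

Likewise, $\Omega_\tau<1$ if and only if the reverse strict inequality holds somewhere.

Consider a regular location model $Y=\mu(V,Z)+\varepsilon$, where $\varepsilon$ is independent of the covariates and has distribution function $G$. Put

$$\Delta_\tau(G)=\min_{0<s<1}\left[G^{-1}(\tau+(1-\tau)s)-G^{-1}(\tau s)\right]. \tag{2.5}$$

Then $\Omega_\tau$ is above, equal to or below one according as $\max_{v,z,z'}[\mu(v,z)-\mu(v,z')]$ is below, equal to or above $\Delta_\tau(G)$. The number $\Delta_{1/2}(G)$ is the length of the shortest interval of probability $1/2$. For symmetric unimodal $G$, it is the interquartile range.

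We next turn (2.2) into a selection rule. Fix $k\ge1$ and $\alpha\in(0,1)$, and let $b=\max(c_0,\lceil\log n\rceil)$. The *bins* of a continuous covariate are $b$ equal intervals, and those of a discrete covariate are its values. A *cell* is an event specifying the bins of some covariates, possibly none. For a cell $E$ containing $n_E\ge1$ observations, let $\widehat F_E$ be the empirical distribution function of their responses, and put

$$\delta_E=\left\{\frac{\log[2(1+pb)^k/\alpha]}{2n_E}\right\}^{1/2}.$$

Consider pairs $E=A\cap\{X_j\in B\}$ and $E'=A\cap\{X_j\in B'\}$, where $B,B'$ are bins of $X_j$ and $A$ is a cell involving at most $k-1$ other covariates. Select $X_j$ if, for some such pair and some $t$,

$$\frac{\widehat F_E(t)+\delta_E}{\tau}+\frac{1-\widehat F_{E'}(t)+\delta_{E'}}{1-\tau}<1. \tag{2.6}$$

The rule takes $p^kn^{1+o(1)}$ operations.

## 3 Asymptotic Theory

We study power under a baseline model with covariates $\mathbf X=(V,Z,W)$.

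**ASSUMPTION 1.** *The distribution $P$ of $(V,Z,Y)$ is regular and does not depend on $n$. The vector $W$ is independent of $(V,Z,Y)$.*

A *null model* is a regular model that has the baseline distribution of the covariates and in which $Z$ is $\tau$-irrelevant. In a null model, $Y$ may depend on $W$. A possibly randomized test has *level $\alpha$* if it rejects with probability at most $\alpha$ under every null model.

**REMARK 3.1.** Regular models satisfy the distributional conditions in Assumptions 1, 2 and 3(i) of Chen *et al* (2019). No moments are required. Since all null models share one covariate distribution, the tests may use knowledge of it.

Our first result explains the role of the overlap coefficient.

**THEOREM 3.1.** *Let $P$ be a regular distribution of $(V,Z,Y)$. Then $\Omega_\tau>1$ if and only if $P$ is an average of finitely many regular distributions, each of which has the same law of $(V,Z)$ as $P$ and makes $Z$ $\tau$-irrelevant.*

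The idea is to pair the rank $\tau s$ in the lower part of the distribution with the rank $\tau+(1-\tau)s$ in the upper part. The subpopulation labelled $s$ then has a gap, and any point of the gap is a $\tau$-quantile. Condition (2.4) says that the gaps for different values of $z$ overlap. The proof fills the gaps with a positive density while preserving both the common quantile and the average.

**THEOREM 3.2.** *(i) Under (2.1), for every $n$ and $p$, the probability that rule (2.6) selects any component of $\tilde{\mathbf X}$ is at most $\alpha$.*

*(ii) Suppose that Assumption 1 holds, $\dim(V,Z)\le k$, and $\log p=O(n^a)$ for some $a<1$. If $\Omega_\tau<1$, the rule selects $Z$ with probability tending to one.*

Rule (2.6) responds only to large effects. The next theorem shows that this cannot be avoided.

**THEOREM 3.3.** *Suppose that Assumption 1 holds and $\Omega_\tau\ge1$. For every $n$, the power of a level-$\alpha$ test under the baseline model is*

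*(i) at most $\alpha+n^22^{-d-1}$, if $W$ consists of $d$ independent fair bits;*

*(ii) at most $\alpha$, if $W$ is uniform on $[0,1]$.*

Suppose that $Z\perp V$, and that $W$ is as in (ii), or as in (i) with $d-2\log_2n\to\infty$ and $d$ at most polynomial in $n$. The two theorems then give an exact dichotomy. There are level-$\alpha$ tests with power tending to one if $\Omega_\tau<1$. Otherwise every level-$\alpha$ test has limiting power at most $\alpha$.

**REMARK 3.2.** The lower bounds allow dependence between $V$ and $Z$, and their proofs apply unchanged when $Z$ is a block of covariates. The dichotomy also extends to dependent designs in which the conditional density $\pi$ of $Z$ given the other covariates is known and at least $\pi_0>0$. Keeping each observation with probability $\pi_0/\pi$ makes $Z$ independent of the others and leaves $F$ unchanged, so Theorem 3.2 applies.

**REMARK 3.3.** The number $2\log_2n$ is sharp. Let $V$ be empty, let $Z$ be a fair bit, and suppose that $Q_\tau(0)<t<Q_\tau(1)$. If $2^d=o(n^2)$, the sample contains a number of disjoint pairs with equal $W$ and different $Z$ that diverges in probability. For each pair, form $[I(Y_i\le t)-\tau][I(Y_j\le t)-\tau]$. Given the covariates, these products are independent. Their means are nonnegative under every null model and equal a negative constant under the baseline. Hoeffding's inequality then gives a consistent level-$\alpha$ test.

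## 4 Extension to Sparse High-Dimensional Models

The null models behind Theorem 3.3 either oscillate rapidly or have a growing number of relevant covariates. One might hope to exclude them by sparsity or by a shape restriction. We show that, for efficient procedures, sparsity and monotonicity leave the barrier exactly where it is. In Theorems 4.1 and 4.2, $W$ consists of independent fair bits.

**THEOREM 4.1.** *Suppose that Assumption 1 holds and $\Omega_\tau>1$. For every $k\ge1$ there are $d$ and a null model for $(V,Z,W_1,\dots,W_d,Y)$ with the following properties.*

*(i) Its conditional $\tau$-quantile is $q(V,R(W))$, where $q$ is nondecreasing in its second argument and, for disjoint blocks $B_i$,*

$$R(W)=\sum_i\prod_{j\in B_i}W_j. \tag{4.1}$$

*(ii) For every set $A$ of at most $k$ bits, $(V,Z,Y,W_A)$ has exactly its baseline distribution.*

*(iii) The ratio of its conditional density to the baseline density lies between two positive constants that do not depend on $k$.*

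**REMARK 4.1.** In this model, the marginal utilities of Chen *et al* (2019) vanish for every relevant bit. The irrelevant covariate $Z$ keeps its baseline utility. Their sure screening theorem excludes such models through its Assumption 6(ii). Nothing similar can happen for a monotone mean function of independent bits, where every relevant bit has a nonzero marginal effect.

Let $W$ now have dimension $p\to\infty$, and fix $\nu\ge1$. We consider two classes of procedures, both of which may be randomized.

A *$\nu$-query procedure* (Kearns, 1998) adaptively chooses at most $p^\nu$ measurable functions of one observation, each bounded by one in absolute value. For each function it receives an answer within $p^{-\nu}$ of the expectation. Its guarantees must hold for all such answers. Its computing time is unrestricted.

A *$\nu$-circuit procedure* is a Boolean circuit of size $O(p^\nu)$ applied to $n\le p^\nu$ observations. It receives the bits $W_i$ and an arbitrary binary encoding of each $(V_i,Z_i,Y_i)$. When $n$ is at most polynomial in $p$, every polynomial-time algorithm is of this form for some $\nu$. Lower bounds for circuits require a complexity assumption.

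**ASSUMPTION 2** (sparse parity hypothesis). *Let $S$ be a uniformly random $k$-subset of $\{1,\dots,p\}$. Label each of $p^\nu$ independent copies of $W$ by $\sum_{j\in S}W_j \bmod 2$, flipped independently with probability $\varrho$. For every $\varrho\in(0,1/2)$ and $\nu\ge1$, there is a $k$ such that every sequence of circuits of size $O(p^\nu)$ has advantage $o(1)$ in distinguishing these data from data with independent fair labels.*

This is the non-uniform form of a standard conjecture. Known algorithms take time $p^{ck}$ with $c>0$; see Valiant (2015).

Let $\mathcal N_d$ be the set of null models in which $(V,Z,Y)$ has law $P$ and the conditional distribution of $Y$ depends on at most $d$ bits of $W$. Let $\mathcal N_d^\uparrow$ contain those whose conditional $\tau$-quantile is nondecreasing in every bit.

**THEOREM 4.2.** *Suppose that Assumption 1 holds and $\Omega_\tau>1$. For every $\nu$ there is a $d$, not depending on $n$ or $p$, such that*

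$$\mathsf P_{\rm baseline}(\phi=1)\le\sup_{P'\in\mathcal N}P'(\phi=1)+o(1) \tag{4.2}$$

*in each of the following cases.*

*(i) $\phi$ is a $\nu$-query procedure and $\mathcal N=\mathcal N_d^\uparrow$. The left side uses exact answers, and the supremum also ranges over admissible answers.*

*(ii) Assumption 2 holds, $\phi$ is a $\nu$-circuit procedure, and $\mathcal N=\mathcal N_d$.*

Thus an efficient procedure that selects $Z$ under the baseline must also select it in some sparse model where it is irrelevant. Apart from the boundary case $\Omega_\tau=1$, rule (2.6) detects every fixed effect that such a procedure can validly detect.

**REMARK 4.2.** Without the monotonicity claim, part (i) also holds when $W$ is uniform on $[0,1]^p$, with null models that are smooth in $W$. The argument is included in its proof.

We turn from false inclusion to false exclusion. Let $X_0,\dots,X_p$ be independent fair bits, and let $G$ have a smooth positive density. Consider models in which, for some unknown $j$,

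$$Q_\tau(\mathbf X)=\beta X_j+q(\mathbf X_{-j}),\qquad \mathsf P(Y\le t)=G(t)\ \text{ for all }t. \tag{4.3}$$

Define $\widehat D_l=\sup_t|n^{-1}\sum_i(2X_{il}-1)I(Y_i\le t)|$, a version of the Kolmogorov filter of Mai and Zou (2013).

**THEOREM 4.3.** *(i) Let $|\beta|>\Delta_\tau(G)$ and $\log p=o(n)$. There is a constant $N_0=N_0(G,\beta,\tau)$ such that $\widehat D_j$ is among the $N_0$ largest statistics with probability tending to one, uniformly over the models (4.3).*

*(ii) Let $0<|\beta|<\Delta_\tau(G)$. For every $\nu$ there is a $d$ with the following property. Every $\nu$-query procedure that retains $o(p)$ covariates discards $X_j$ with probability tending to one, for some admissible answers and some sequence of regular models (4.3). In these models, the conditional distribution of $Y$ depends on at most $d+1$ covariates and $q$ is nondecreasing in every bit. Under Assumption 2, the same holds for $\nu$-circuit procedures, without the monotonicity claim.*

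So a minimum effect on the quantile function can replace the marginal signal condition only if that effect is very large.

Finally, we give a restriction that does remove the barrier. The $p$ covariates may again be of mixed type, and they may be dependent.

**ASSUMPTION 3.** *The following hold with constants that do not depend on $n$.*

*(i) For a set $\mathcal M$ of bounded size and a known $k$,*

$$Q_\tau(\mathbf X)=\Lambda\Big(\sum_{A\subset\mathcal M,\,|A|\le k}m_A(\mathbf X_A)\Big).$$

*The unknown link $\Lambda$ is nondecreasing and Lipschitz. The functions $Q_\tau$ and $m_A$ are bounded, and the $m_A$ are Lipschitz in the continuous covariates.*

*(ii) The conditional density is at most $C$, and is at least $c>0$ within distance $c$ of $Q_\tau(\mathbf X)$.*

*(iii) $\mathsf E\,\mathrm{Var}(Q_\tau(\mathbf X)|\mathbf X_{-j})\ge c$ for every $j\in\mathcal M$.*

Let $\rho_\tau(y)=y[\tau-I(y<0)]$ and $\gamma_n=(\log n)^{-1/2}$. For a set $T$ of covariates, define

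$$\widehat L(T)=\min_g\frac1n\sum_{i=1}^n[\rho_\tau(Y_i-g(\mathbf X_i))-\rho_\tau(Y_i)],$$

where $g$ depends only on the bins of $\mathbf X_T$ and $|g|\le\log\log n$. Start from $T=\emptyset$. While some set of at most $k$ covariates lowers $\widehat L$ by at least $\gamma_n$, add such a set to $T$. Then return

$$\widehat{\mathcal M}=\{j\in T:\widehat L(T\setminus\{j\})>\widehat L(T)+\gamma_n\}.$$

**THEOREM 4.4.** *Suppose that Assumption 3 holds and $\log p=O(n^a)$ for some $a<1$. Then $\mathsf P(\widehat{\mathcal M}=\mathcal M)\to1$, and the procedure takes $p^kn^{1+o(1)}$ operations.*

**REMARK 4.3.** No marginal effect is assumed, and the errors may depend on all the covariates. The use of the monotone link in the proof follows Kalai and Sastry (2009). When $f$ is bounded, the models constructed for Theorem 4.2 satisfy Assumption 3 with $k=d+\dim(V,Z)$. The obstacle in that theorem is therefore computational.

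## 5 Examples

*Location effects.* For the median, the barrier $\Delta_{1/2}(G)$ is about $1.349$ for standard normal errors and $1.453$ for $t(5)$ errors. It equals $2$ for standard Cauchy errors. DGP4 of Chen *et al* (2019) is $Y=\sin(V^2)+Z+\varepsilon$, with $Z=\pm1$ and standard normal errors. The effect of $Z$ is $2$, so its relevance can be established. If its coefficient is halved, the lower bounds of Sections 3 and 4 apply.

*Scale effects.* Let $Y=\sigma(Z)\varepsilon$, with standard normal $\varepsilon$ and $\tau>1/2$. By (2.4), the critical value of $\max\sigma/\min\sigma$ is

$$\min_{1/(2\tau)<s<1}\frac{\Phi^{-1}(\tau+(1-\tau)s)}{\Phi^{-1}(\tau s)}.$$

This is about $4.0$ at $\tau=0.75$ and $2.4$ at $\tau=0.9$. A covariate that triples the standard deviation is thus below the barrier at the upper quartile.

*Confidence sets.* Let $Y=\beta Z+\mu(V)+\varepsilon$, with a randomized treatment $Z\in\{0,1\}$ and a uniform noise covariate $W$. Consider a confidence set for the coefficient in $Q_\tau=\beta'Z+q(V,W)$ that has coverage $1-\alpha$ over regular models. Apply Theorem 3.3(ii) to $Y-\beta'Z$. It shows that the set contains each $\beta'$ within $\Delta_\tau(G)$ of $\beta$ with probability at least $1-\alpha$. Its expected length is therefore at least $2(1-\alpha)\Delta_\tau(G)$, for every $n$.

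## 6 Conclusions

When irrelevance refers to a single quantile, model-free covariate selection has a detection threshold that does not shrink with the sample size. For smooth models and a covariate independent of the others, the overlap coefficient gives this threshold exactly. The same threshold governs efficient procedures in sparse models, in the senses of Theorem 4.2. Conclusions about smaller effects need further assumptions, such as marginal signal conditions, a bound on the order of interactions, or restrictions on the errors.

The results have three limits. Our null models let the covariates change the shape of the error distribution, so the lower bounds do not cover location or location-scale null hypotheses. The monotone computational bound is proved only for query procedures. The boundary cases $\Omega_\tau=1$ and $|\beta|=\Delta_\tau(G)$ are not settled in Section 4.

## Appendix A: Proofs of the Main Results

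In the constructions below, $F$ and $Q$ refer to the baseline model. A *rank density* is a smooth positive function $c(u|v,z,w)$ that integrates to one over $u\in[0,1]$. It defines a regular model with the baseline covariate distribution and conditional distribution function

$$y\mapsto\int_0^{F(y|v,z)}c(u|v,z,w)\,du.$$

The likelihood ratio of this model to the baseline is $c(U|V,Z,W)$, where $U=F(Y|V,Z)$. Its $\tau$-quantile is $q(v,w)$ precisely when $c$ gives mass $\tau$ to $[0,F(q(v,w)|v,z)]$. We often suppress the arguments $(v,z)$.

**LEMMA A.1.** *Let $P$ be regular with $\Omega_\tau>1$. There are a power of two $J\ge2$, a constant $\eta>0$, smooth functions $q_1(v)<\dots<q_J(v)$, and rank densities $c_h(u|v,z)$ such that, with $g_h=F(q_h(v)|v,z)$,*

$$\eta\le c_h\le J,\qquad \frac1J\sum_{h=1}^Jc_h=1,\qquad\int_0^{g_h}c_h(u)\,du=\tau. \tag{A.1}$$

Put $\omega(u)=(u-g_1)/(g_J-g_1)$. By compactness, $\omega$ and $\omega'$ are bounded. Also $\omega(g_1)=0$ and $\omega(g_J)=1$.

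**LEMMA A.2.** *Under the same conditions, there is a rank density $c(u|v,z,\theta)$, smooth and $1$-periodic in $\theta$, such that $\int_0^1c\,d\theta=1$ and the associated $\tau$-quantile does not depend on $z$.*

For functions of fair bits, let $\Pi_k$ be the orthogonal projection onto polynomials of degree at most $k$.

**LEMMA A.3.** *Let $J\ge2$, $k\ge1$ and $\delta>0$. There are an index $R$ of the form (4.1), a nondecreasing function $H$ of $R$ with values in $\{1,\dots,J\}$, and functions $\xi_h^i(w)$ for $1\le h\le J$ and $i\in\{1,J\}$, such that*

$$|\xi_h^i|\le\delta I(H=i),\qquad \Pi_k\xi_h^i=\Pi_kI(H=h)-1/J. \tag{A.2}$$

**PROOF OF THEOREM 3.1.** If $\Omega_\tau>1$, Lemma A.1 gives the decomposition.

Conversely, consider a regular distribution whose $\tau$-quantile is $q(v)$. Both terms of the bracket in (2.3) are positive. The first is at least one if $t\ge q(v)$, and the second is at least one otherwise. Since an infimum of at most one would be attained, the overlap coefficient exceeds one. The coefficient is an infimum of affine functions of $F$, hence concave. It therefore exceeds one for any finite average of such distributions with a common covariate law. □

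**PROOF OF THEOREM 3.2.** (i) The inequality of Massart (1990) states that an empirical distribution function based on $m$ observations has uniform error above $\delta$ with probability at most $2e^{-2m\delta^2}$. At most $(1+pb)^k$ cells involve $k$ or fewer covariates. Apply the inequality to each, conditionally on which observations it contains. With probability at least $1-\alpha$, all nonempty cells satisfy

$$\sup_t|\widehat F_E(t)-\mathsf P(Y\le t|E)|\le\delta_E.$$

Let $X_j$ belong to $\tilde{\mathbf X}$. Write the cell $A$ as $\bar A\cap\tilde A$, where the two events depend on $\bar{\mathbf X}$ and $\tilde{\mathbf X}$ respectively. By (2.1), the distribution of $q(\bar{\mathbf X})$ given either $E$ or $E'$ equals its distribution given $\bar A$. Hence (2.2) holds, and (2.6) fails on the above event.

(ii) Choose $(t,v,z,z')$ at which the bracket in (2.3) is below one. Let $E$ and $E'$ be the cells of $(V,Z)$ containing $(v,z)$ and $(v,z')$. Their probabilities are at least a constant times $b^{-k}$, so $\delta_E$ and $\delta_{E'}$ tend to zero in probability. By Massart's inequality and the continuity of $F$, the left side of (2.6) converges in probability to the chosen bracket. □

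**PROOF OF THEOREM 3.3.** First let $\Omega_\tau>1$.

(i) For any map $H:\{0,1\}^d\to\{1,\dots,J\}$, the rank density $c_{H(w)}$ defines a null model. Choose the values of $H$ independently and uniformly. If $W_1,\dots,W_n$ are distinct, their labels $H(W_i)$ are independent and uniform. By (A.1), the averaged likelihood ratio of the sample then equals one. The $W_i$ fail to be distinct with probability at most $\binom n22^{-d}$, which proves (i).

(ii) Take $c$ from Lemma A.2. For each positive integer $N$, the rank density $c(u|v,z,Nw)$ defines a null model. Almost surely, $1,W_1,\dots,W_n$ are linearly independent over the rationals. By Weyl's theorem, the sequence $(NW_1,\dots,NW_n)$, $N\ge1$, is then equidistributed modulo one. Hence

$$\frac1{M}\sum_{N=1}^{M}\prod_{i=1}^nc(U_i|V_i,Z_i,NW_i)\to1\quad\text{a.s. as }M\to\infty.$$

By bounded convergence, the baseline rejection probability is a limit of averages of null rejection probabilities. It is therefore at most $\alpha$.

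If $\Omega_\tau=1$, replace $F$ by $(1-\epsilon)F+\epsilon\Phi$. This model is regular, and its overlap coefficient exceeds one by concavity. Its $n$-sample is within $n\epsilon$ of the original in total variation. Let $\epsilon\to0$. □

**PROOF OF THEOREM 4.1.** Take $c_h$ from Lemma A.1 and let $\Gamma_h(u)=\int_0^uc_h$. Take $H$ and $\xi_h^i$ from Lemma A.3, and define

$$\Gamma(u|w)=\Gamma_{H(w)}(u)-\sum_{h=1}^J[\Gamma_h(u)-u]\left[\omega(u)\xi_h^1(w)+(1-\omega(u))\xi_h^J(w)\right].$$

The sum vanishes at $u=0$ and $u=1$. Its derivative in $u$ is at most $C\delta$ in absolute value, where $C$ depends only on the objects in Lemma A.1. Choose $\delta$ with $C\delta\le\eta/2$. Then $c=\partial\Gamma/\partial u$ is a rank density lying between $\eta/2$ and $J+1$, which gives (iii).

The sum also vanishes at $u=g_{H(w)}$. If $H(w)=1$, this follows from $\xi_h^J(w)=0$ and $\omega(g_1)=0$. If $H(w)=J$, it follows from $\xi_h^1(w)=0$ and $\omega(g_J)=1$. Otherwise all the $\xi_h^i(w)$ are zero. The $\tau$-quantile is thus $q_{H(w)}(v)$, which gives (i).

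Finally, $\Gamma_{H(w)}(u)=u+\sum_h[\Gamma_h(u)-u]I(H(w)=h)$. By (A.2) and then (A.1),

$$\Pi_k\Gamma(u|\cdot)=u+\frac1J\sum_{h}[\Gamma_h(u)-u]=u.$$

Every function of at most $k$ bits is a polynomial of degree at most $k$. Hence $\mathsf E[\Gamma(u|W)|W_A]=u$ whenever $|A|\le k$, which is (ii). □

**PROOF OF THEOREM 4.2.** (i) We use the orthogonality argument of Blum *et al* (1994). Take the model of Theorem 4.1 with $k\ge3\nu$. Place its $d$ bits among the $p$ available ones by a uniformly random injection $\sigma$, obtaining $P_\sigma\in\mathcal N_d^\uparrow$. With $\chi_A(w)=\prod_{j\in A}(2w_j-1)$, its likelihood ratio is

$$1+\sum_{A\subset\{1,\dots,d\},\,|A|>k}\widehat c_A(v,z,y)\chi_{\sigma(A)}(w).$$

Here $|\widehat c_A|\le1$, because $c$ is positive and averages to one over $w$.

Expand a query as $\psi=\sum_B\psi_B(v,z,y)\chi_B(w)$. Then $\sum_B\|\psi_B\|^2\le1$, with norms in $L^2(P)$. By the Cauchy–Schwarz inequality,

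$$(\mathsf E_\sigma\psi-\mathsf E_{\rm baseline}\psi)^2\le2^d\sum_{|A|>k}\|\psi_{\sigma(A)}\|^2.$$

Each $\sigma(A)$ is a uniform subset of size $|A|$. For $p\ge2d$, the average of the right side over $\sigma$ is therefore at most $4^d/\binom p{k+1}$.

Fix the random seed of the procedure, and consider the queries that it makes when given exact baseline answers. By Markov's inequality and a union bound, all these answers are admissible under $P_\sigma$, except with probability at most

$$4^dp^{3\nu}\Big/\binom p{k+1}=o(1).$$

Under $P_\sigma$, return the baseline expectation whenever it is admissible. Averaging over $\sigma$ and the seed gives (4.2).

For Remark 4.2, use the rank densities $c(u|v,z,\sum_{j\in S}w_j)$ from Lemma A.2, with $|S|=k+1$. Their centred likelihood ratios are bounded. For $S\ne S'$ they are orthogonal, as one sees by integrating over a coordinate in $S\setminus S'$. Bessel's inequality bounds the average squared change in a query by $C/\binom p{k+1}$, and the argument ends as before.

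(ii) Write $J=2^m$ and index the $c_h$ by $\{0,1\}^m$. Let $M_\varrho$ be the transition matrix that flips each of the $m$ bits independently with probability $\varrho$. It tends to the identity as $\varrho\to0$. Since $\eta\le c_h\le J$, we can fix $\varrho>0$ so that all components of $\tilde c=M_\varrho^{-1}c$ are positive. The rows and columns of $M_\varrho^{-1}$ sum to one, so the $\tilde c_h$ are rank densities with average one. Let $\tilde P_h$ be the corresponding laws of $(V,Z,Y)$.

Take $k$ from Assumption 2 with parameters $\varrho$ and $\nu+1$. Draw independent uniform $k$-subsets $S_1,\dots,S_m$. For $0\le l\le m$, generate each observation of experiment $l$ as follows. Draw $W$. Form a label $h$ whose first $l$ bits are noisy parities of $W$ over $S_1,\dots,S_l$ and whose other bits are independent and fair. Then draw $(V,Z,Y)$ from $\tilde P_h$.

Experiment $0$ is the baseline. Given the subsets, experiment $m$ has rank density $(M_\varrho\tilde c)_{H(w)}=c_{H(w)}$, where $H(w)$ is the vector of noiseless parities. With probability $1-o(1)$ the subsets are disjoint. In that case $H(W)$ is uniform, and the model belongs to $\mathcal N_{mk}$.

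It remains to compare experiments $l-1$ and $l$. Given data as in Assumption 2, use them for the $W_i$ and for bit $l$ of the labels. The remaining randomness consists of the other subsets, their noise, the fair bits, the seed of $\phi$, and one draw from each $\tilde P_h$ for each observation. It is independent of the given data, so it can be fixed without reducing the distinguishing advantage. The resulting circuit computes parities, chooses among stored draws and applies $\phi$. It has size $O(p^{\nu+1})$, so its advantage is $o(1)$. Summing over $l$ proves (4.2) with $d=mk$. □

**PROOF OF THEOREM 4.3.** (i) Replacing $X_j$ by $1-X_j$ if necessary, assume $\beta>0$. Put

$$e_l(t)=\mathsf E[(2X_l-1)I(Y\le t)],\qquad D_l=\sup_t|e_l(t)|.$$

The distribution functions of $Y$ given $X_l=1$ and $X_l=0$ are $G+e_l$ and $G-e_l$. Since $\beta>\Delta_\tau(G)$, there are $t$ and $\kappa>0$ such that

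$$\frac{G(t)}\tau+\frac{1-G(t+\beta)}{1-\tau}=1-\kappa.$$

Apply (2.2) to the response $Y-\beta X_j$, with $E=\{X_j=0\}$ and $E'=\{X_j=1\}$. This gives $D_j\ge\delta$, where $\delta=\tau(1-\tau)\kappa$.

Choose $\lceil4/\delta\rceil$ points such that every $t$ has a chosen point $t'$ with $|G(t)-G(t')|\le\delta/4$. We have $|e_l(t)-e_l(t')|\le|G(t)-G(t')|$. So $D_l>\delta/2$ implies $|e_l(t')|>\delta/4$ at some chosen point. Bessel's inequality gives $\sum_le_l(t')^2\le1$. Hence at most $N_0=\lceil4/\delta\rceil\lceil16/\delta^2\rceil$ indices have $D_l>\delta/2$.

The empirical version of $e_l$ is a difference of two empirical sub-distribution functions. Massart's inequality and a union bound give $\max_l|\widehat D_l-D_l|<\delta/4$ with probability tending to one, uniformly over the models. This proves (i).

(ii) Run the procedure when $Y\sim G$ is independent of all covariates, with exact answers in the query case. Some index $j$ is retained with probability $o(1)$. Let $Z=X_j$, let $W$ contain the other bits, and take $Y-\beta Z$ as the response. This is a regular location model with effect $|\beta|<\Delta_\tau(G)$, so $\Omega_\tau>1$. Changing the response in this way preserves both classes of procedures.

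Apply Theorem 4.2 to the indicator that $X_j$ is discarded. It gives null models for $Y-\beta Z$ under which $X_j$ is discarded with probability tending to one. In these models the $\tau$-quantile of $Y$ is $\beta Z+q(W)$, and the law of $(Z,Y)$ is unchanged. They therefore satisfy (4.3). □

**PROOF OF THEOREM 4.4.** Constants below do not depend on $n$ or $T$. Since $|\widehat L|\le\log\log n$, the number of steps and the size of every set examined are at most $s_n=O(\sqrt{\log n}\log\log n)$. This gives the running time, and also $b^{s_n}=n^{o(1)}$.

Let $\mathcal L(g)=\mathsf E[\rho_\tau(Y-g)-\rho_\tau(Y)]$, and let $L(T)$ be the population version of $\widehat L(T)$. Round the values of $g$ to multiples of $1/n$. Over all $|T|\le s_n$, the logarithm of the number of resulting functions is $O(s_n\log p+b^{s_n}\log n)$. Hoeffding's inequality then gives

$$\max_{|T|\le s_n}|\widehat L(T)-L(T)|=o_P(\gamma_n). \tag{A.3}$$

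Write $Q_\tau=\Lambda(M)$, where $M=\sum_Am_A$. For large $n$, $L(T)$ is attained at a cellwise $\tau$-quantile $g_T$ lying between the infimum and supremum of $Q_\tau$. By continuity of $\Lambda$, we can write $g_T=\Lambda(M_T)$, with $M_T$ bounded and constant on cells.

Let $\psi=\tau-I(Y\le g_T)$, which has mean zero on each cell. By Assumption 3(ii), $\mathsf E(\psi|\mathbf X)$ has the sign of $Q_\tau-g_T$ and absolute value at least $c_1|Q_\tau-g_T|$. Where $Q_\tau\ne g_T$, the same is true of $M-M_T$, because $\Lambda$ is nondecreasing and Lipschitz. Hence

$$\sum_A\mathsf E(\psi m_A)=\mathsf E[\psi(M-M_T)]\ge c_2\mathsf E(Q_\tau-g_T)^2. \tag{A.4}$$

If $T$ omits a member of $\mathcal M$, Assumption 3(iii) bounds the right side below by a positive constant. Approximate each $m_A$ within $O(1/b)$ by a function $\bar m_A$ of the bins of $\mathbf X_A$. Then $\mathsf E(\psi\bar m_A)\ge c_3>0$ for some $A$. The upper bound on the density gives

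$$\mathcal L(g_T+t\bar m_A)\le L(T)-c_3t+Ct^2,\qquad t>0.$$

A small constant $t$ yields $L(T\cup A)\le L(T)-c_4$. By (A.3), with probability tending to one, the search stops only when $T\supset\mathcal M$.

For the deletion step, use

$$\mathcal L(g)-\mathcal L(Q_\tau)=\mathsf E\int_{Q_\tau}^{g}[F(y|\mathbf X)-\tau]\,dy.$$

If $T\supset\mathcal M$, this gives $0\le L(T)-\mathcal L(Q_\tau)\le Cb^{-2}=o(\gamma_n)$. Otherwise it gives $L(T)-\mathcal L(Q_\tau)\ge c_5\mathsf E(Q_\tau-g_T)^2\ge c_6>0$. By (A.3), the deletion step keeps exactly $\mathcal M$ with probability tending to one. □

## Appendix B: Proofs of the Technical Lemmas

**PROOF OF LEMMA A.1.** Fix $0<\gamma<\tau(1-\tau)(\Omega_\tau-1)$. Since $\Omega_\tau\le\min\{1/\tau,1/(1-\tau)\}$, we have $\gamma<\min(\tau,1-\tau)^2$. We claim that, for all $s\in[0,1]$ and all $v$,

$$\max_zQ_{\tau s+\gamma}(v,z)<\min_{z'}Q_{\tau+(1-\tau)s-\gamma}(v,z'). \tag{B.1}$$

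Otherwise, take $t$ equal to the right side. For some $z$ and $z'$, the bracket in (2.3) would be at most $1+\gamma/[\tau(1-\tau)]$, which is less than $\Omega_\tau$.

Let $J\ge4/\gamma$ be a power of two. Both sides of (B.1) are continuous in $v$ and strictly increasing in $s$. Approximate their midpoints at $s=h/J$ uniformly by smooth functions $q_h$. By compactness, a close enough approximation gives $q_1<\dots<q_J$ and

$$\tau h/J+\gamma<g_h<\tau+(1-\tau)h/J-\gamma. \tag{B.2}$$

Put $\eta=\gamma/8$ and $\pi_h=(\tau-\eta g_h)/(1-\eta)$. Then $|\pi_h-\tau|\le\gamma/4$, so $0<\pi_h<1$. Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_J,I_1',\dots,I_J'$, with $|I_h|=\pi_h/J$ and $|I_h'|=(1-\pi_h)/J$. Their endpoints are smooth in $(v,z)$.

The right endpoint of $I_h$ is at most $\tau h/J+\gamma/4$. The left endpoint of $I_h'$ equals

$$\frac{h-1}J+\frac1J\sum_{i\ge h}\pi_i\ \ge\ \tau+(1-\tau)\frac{h-1}J-\frac\gamma4\ \ge\ \tau+(1-\tau)\frac hJ-\frac\gamma2.$$

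By (B.2), $I_h$ lies at least $\gamma/2$ to the left of $g_h$, and $I_h'$ lies at least $\gamma/2$ to its right.

Let $\varphi$ be a smooth symmetric density supported on $[-\gamma/4,\gamma/4]$. On $[0,1]^2$, define the reflected kernel

$$K(u,s)=\varphi(u-s)+\varphi(u+s)+\varphi(2-u-s).$$

It is symmetric, integrates to one in each argument, and vanishes when $|u-s|>\gamma/4$. Set

$$c_h(u)=\eta+(1-\eta)J\int_{I_h\cup I_h'}K(u,s)\,ds.$$

This function is smooth, is at least $\eta$, and integrates to one. The intervals partition $[0,1]$, so the $c_h$ average to one, which also gives $c_h\le J$. Finally, the smoothed mass of $I_h$ lies to the left of $g_h$ and that of $I_h'$ lies to the right. Hence $\int_0^{g_h}c_h=\eta g_h+(1-\eta)\pi_h=\tau$. □

**PROOF OF LEMMA A.2.** Divide the circle $\mathbb R/\mathbb Z$ into $J$ equal arcs. Let $a_1,\dots,a_J$ be a smooth partition of unity that agrees with their indicators outside a set of measure $\epsilon$. Choose this set disjoint from the middle halves of the arcs. Put

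$$q(v,\theta)=\sum_ha_h(\theta)q_h(v),\qquad g=F(q(v,\theta)|v,z),\qquad\bar c=\sum_ha_h(\theta)c_h.$$

Consider the density on $[0,1]$ proportional to $e^{su}\bar c(u)$. Its mass on $[0,g]$ has a strictly negative derivative in $s$, namely the covariance of $I(u\le g)$ and $u$. We have $\eta\le\bar c\le J$, and $\gamma\le g\le1-\gamma$ by (B.2). So this mass tends to $1$ as $s\to-\infty$ and to $0$ as $s\to\infty$, uniformly in $(v,z,\theta,\epsilon)$.

There is thus a unique $s$ for which the mass is $\tau$. It is uniformly bounded, and it is smooth by the implicit function theorem. Call the resulting density $c^0$. It lies between positive constants that do not depend on $\epsilon$, and it equals $c_h$ wherever $a_h=1$. By (A.1), the function

$$\Psi(u)=\int_0^u\left[\int_0^1c^0(u'|\theta)\,d\theta-1\right]du'$$

satisfies $\Psi(0)=\Psi(1)=0$ and $|\Psi|+|\Psi'|\le C\epsilon$.

Fix smooth functions $\xi^1$ and $\xi^J$ with integral one, supported in the middle halves of the first and last arcs. Define

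$$\Gamma(u|\theta)=\int_0^uc^0(u'|\theta)\,du'-\Psi(u)\left[\omega(u)\xi^1(\theta)+(1-\omega(u))\xi^J(\theta)\right].$$

For small $\epsilon$, $c=\partial\Gamma/\partial u$ is positive and hence is a rank density. The correction vanishes at $u=g$, because $g=g_1$ on the support of $\xi^1$ and $g=g_J$ on that of $\xi^J$. So the $\tau$-quantile is $q(v,\theta)$. Lastly, $\int_0^1\Gamma(u|\theta)\,d\theta=u+\Psi(u)-\Psi(u)=u$. □

**PROOF OF LEMMA A.3.** We first show that, for any $\epsilon>0$, $H$ can be chosen so that

$$\|\Pi_{2k}I(H=h)-1/J\|_2\le\epsilon,\qquad h=1,\dots,J. \tag{B.3}$$

Choose an integer $\lambda$ so large that every atom of the Poisson distribution with mean $\lambda$ is at most $\epsilon/4$. Let $G_\lambda$ be its distribution function. In (4.1), take $\lambda2^r$ blocks of size $r$, and put $H=\lceil JG_\lambda(R)\rceil$. As $r\to\infty$, $R$ converges in law to this Poisson distribution. Hence $|\mathsf P(H=h)-1/J|\le\epsilon/2$ for large $r$.

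Obtain $W'$ from $W$ by resampling each bit independently with probability $1/2$. A block consists of ones in both vectors with probability $(3/8)^r$. The joint generating function of $R(W)$ and $R(W')$ is therefore

$$\left[1+2^{-r}(x-1)+2^{-r}(y-1)+(3/8)^r(x-1)(y-1)\right]^{\lambda2^r}\to e^{\lambda(x-1)+\lambda(y-1)}.$$

So the two counts are asymptotically independent. Writing $I(H=h)=\sum_A\widehat I_A\chi_A$, we obtain

$$\sum_{A\ne\emptyset}2^{-|A|}\widehat I_A^{\,2}=\mathrm{Cov}\big(I(H(W)=h),\,I(H(W')=h)\big)\to0.$$

Thus $\sum_{1\le|A|\le2k}\widehat I_A^{\,2}\to0$, and (B.3) holds for large $r$.

We now construct the $\xi_h^i$. Bonami's inequality (O'Donnell, 2014, Chapter 9) states that $\mathsf E\zeta^4\le9^k(\mathsf E\zeta^2)^2$ for every polynomial $\zeta$ of degree at most $k$ in independent fair bits. Let $E=\{H=i\}$ and take $\epsilon\le3^{-k}/(2J)$. Since $\zeta^2$ has degree at most $2k$, (B.3) gives

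$$\mathsf E(\zeta^2I_E)\ge J^{-1}\|\zeta\|_2^2-\epsilon\|\zeta^2\|_2\ge(2J)^{-1}\|\zeta\|_2^2.$$

Hölder's inequality gives $\mathsf E(\zeta^2I_E)\le[\mathsf E(|\zeta|I_E)]^{2/3}(\mathsf E\zeta^4)^{1/3}$. Combining these bounds,

$$\|\zeta\|_2\le(2J)^{3/2}3^k\,\mathsf E(|\zeta|I_E). \tag{B.4}$$

Let $\ell_h=\Pi_kI(H=h)-1/J$, so that $\|\ell_h\|_2\le\epsilon$. By (B.4), the map $\zeta I_E\mapsto\mathsf E(\zeta\ell_h)$ is a well-defined linear functional on a subspace of $L^1(E)$. Its norm is at most $\epsilon(2J)^{3/2}3^k$, which is at most $\delta$ for small $\epsilon$. By the Hahn–Banach theorem, it is represented by a function $\xi_h^i$ supported on $E$ and bounded by $\delta$. Thus $\mathsf E(\zeta\xi_h^i)=\mathsf E(\zeta\ell_h)$ for every $\zeta$ of degree at most $k$, which means that $\Pi_k\xi_h^i=\ell_h$. □

## References

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14, 3487–3524.

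Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*, 90, 5–43.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proceedings of STOC*, 253–262.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B*, 80, 551–577.

Chen, X., Li, D., Li, Q. and Li, Z. (2019). Nonparametric estimation of conditional quantile functions in the presence of irrelevant covariates. *Journal of Econometrics*, 212, 433–450.

Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A. and Wimmer, K. (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. *Proceedings of SODA*, 498–511.

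Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

Hall, P., Li, Q. and Racine, J. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Review of Economics and Statistics*, 89, 784–789.

He, X., Wang, L. and Hong, H. G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *Annals of Statistics*, 41, 342–369.

Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. *Proceedings of COLT*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 983–1006.

Khan, S. and Tamer, E. (2026). Identification in linear quantile panel models. arXiv:2609.10925.

Li, D., Kong, Y. and Zerom, D. (2023). Nonparametric screening for additive quantile regression in ultra-high dimension. arXiv:2311.03769.

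Ma, S., Li, R. and Tsai, C.-L. (2017). Variable screening via quantile partial correlation. *Journal of the American Statistical Association*, 112, 650–663.

Mai, Q. and Zou, H. (2013). The Kolmogorov filter for variable screening in high-dimensional binary classification. *Biometrika*, 100, 229–234.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1269–1283.

Medarametla, D. and Candès, E. (2021). Distribution-free conditional median inference. *Electronic Journal of Statistics*, 15, 4625–4658.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Rosen, A. M. (2012). Set identification via quantile restrictions in short panels. *Journal of Econometrics*, 166, 127–137.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 1514–1538.

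Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62, Article 13.

Wang, L., Wu, Y. and Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. *Journal of the American Statistical Association*, 107, 214–222.
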